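\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\oess}{\omega_{\rm ess}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{Sampled-data Stabilizability under Large Finite-rank
Desch-Schappacher Perturbations and Complemented Copies of $C[0,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a stabilizable sampled-data system with finitely many inputs
remains stabilizable under every Desch-Schappacher perturbation that enters
through the control channel. Continuous-time feedback cancels such a
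perturbation exactly. We prove that the answer is positive for all systems on a
complex Banach space $X$ if and only if $X$ has no complemented subspace
isomorphic to $C[0,1]$. These are also exactly the spaces on which finite-rank
Desch-Schappacher perturbations never change the essential growth bound. On an
arbitrary space, we determine the gains at which such a perturbation in the
control channel destroys stabilizability. They are the reciprocals of the nonzero
spectral values of its impulse response in the algebra of measures modulo $L^1$.
\end{abstract}

\section{Introduction}
Let $A$ generate a strongly continuous semigroup $(T(t))_{t\geq0}$ on a complex
Banach space $X$, with extrapolation space $X_{-1}$. We study the feedback loop
\begin{equation}\label{eq:plant}
\left\{
\begin{aligned}
\dot x(t)&=(A+D)x(t)+Bu(t),\quad t\geq0;\qquad x(0)=x^0\in X,\\
u(t)&=Fx(k\tau),\quad k\tau\leq t<(k+1)\tau,\ k=0,1,2,\dots
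\end{aligned}
\right.
\end{equation}
Here $\tau>0$, $F\in\cL(X,\C^m)$, the control operator $B\in\cL(\C^m,X_{-1})$ is
arbitrary, and $D\in\cL(X,X_{-1})$ is a Desch-Schappacher perturbation. We call
the system \emph{stabilizable} if it is exponentially stable for some pair
$(F,\tau)$.

Wakaiki \cite{W} proved that a controller which stabilizes the nominal system
($D=0$) also stabilizes the system with $D=cD_0$ for all small $c\geq0$; see
\cite{WY} for other classes of perturbations. We ask what happens when $c$ is
large and the controller may be redesigned. The test case is a \emph{matched}
perturbation, that is, one with $\ran D\subset\ran B$. Then $D=BH$ for some
$H\in\cL(X,\C^m)$, and the continuous-time feedback $u=-Hx$ removes $D$
altogether. Can a sampled-data controller always compensate for $D$ as well?

A sampled-data controller changes the period map only by an operator of finite
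rank. The question is therefore tied to the behavior of the essential growth
bound $\oess$ under perturbations. That compact feedback cannot produce
exponential stability from mere strong stability is a classical theme
\cite{Gibson,Tri89}, which has been pursued for unbounded finite-rank
perturbations in \cite{DS85,Tri90}. Perturbations with a compact remainder in the
Dyson-Phillips series are treated in \cite{Voigt}, and recent results for
analytic and differentiable semigroups on general Banach spaces are in \cite{SG}.
The influence of Banach space geometry on the Desch-Schappacher class itself is
studied in \cite{PS}.

Closest to our work is the paper of Ducrot, Liu and Magal \cite{DLM}. It extends
a theorem of Thieme \cite{Thieme} on Hille-Yosida operators to more general
non-densely defined operators, with problems in $L^p$ in view. As we recall it,
their estimate $\oess(A+D)\leq\oess(A)$ is stated on arbitrary Banach spaces. It
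assumes a compactness condition, and that the norm of the input map on continuous
functions tends to zero with the time horizon. We quote these hypotheses from
memory. The explicit eigenvalues in Section~\ref{sec:cantor} show that the
estimate is false in that generality, even for perturbations of rank one.

We show that a single isomorphic property of $X$ decides the matter.
Stabilizability survives all matched perturbations, for all systems on $X$, if
and only if $X$ has no complemented copy of $C[0,1]$. The same condition
characterizes the invariance of $\oess$ under finite-rank, and more generally
compactly factorized, Desch-Schappacher perturbations (Theorem~\ref{thm:main}).
For a finite-rank perturbation on an arbitrary space, we compute the new value of
$\oess$ whenever it exceeds the old one (Theorem~\ref{thm:formula}). This gives
the exact set of gains $c$ for which a stabilizable system remains stabilizable
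(Theorem~\ref{thm:radius}).

The mechanism is as follows. The impulse response of a finite-rank
Desch-Schappacher perturbation is a measure without atoms, but it may be
singular. As in \cite{DGT}, the perturbed semigroup is obtained from a renewal
equation with this kernel, and only the singular part of the solution can raise
$\oess$. A nonzero singular part has many mutually singular translates, and we
use them to factor the identity of $C[0,1]$ through $X$.

Section~\ref{sec:pre} collects the tools. The three theorems are stated and
proved in Section~\ref{sec:main}. Section~\ref{sec:ex} treats a transport
equation with a singular source, including a case in which the loss of
stabilizability does not show in the high-frequency behavior of the transfer
function.

\paragraph*{Notation}
We write $\R_+=[0,\infty)$ and $\cL(X,Y)$ for the bounded operators from $X$ to
$Y$. Measures on $\R_+$ are complex or matrix valued and are finite on bounded
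sets. For such a measure, $|\mu|$ is its variation with respect to the operator
norm, $\|\mu\|:=|\mu|(\R_+)$, and $\mu=\mu_{\rm a}+\mu_{\rm s}$ is the
decomposition into absolutely continuous and singular parts. We put
$(\mu*w)(t):=\int_{[0,t]}\mu(\dd s)w(t-s)$ and
\[
\beta(\mu):=\inf\Big\{\omega\in\R:
\int_{\R_+}e^{-\omega t}\,|\mu_{\rm s}|(\dd t)<\infty\Big\}.
\]
The unit for convolution is denoted by $I$.

\section{Preliminaries}\label{sec:pre}
\subsection{Desch-Schappacher perturbations}
Let $A_{-1}$ and $T_{-1}(t)$ be the extensions of $A$ and $T(t)$ to $X_{-1}$. An
operator $D\in\cL(X,X_{-1})$ is a \emph{Desch-Schappacher perturbation} if, for
some $t_0>0$, the formula
\[
(V_DQ)(t)x:=\int_0^tT_{-1}(t-s)DQ(s)x\,\dd s
\]
defines an operator of norm less than one on the space of strongly continuous
functions $Q:[0,t_0]\to\cL(X)$. In that case the part $A_D$ of $A_{-1}+D$ in $X$
generates a strongly continuous semigroup $(T_D(t))_{t\geq0}$, and
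\begin{equation}\label{eq:vcf}
T_D(t)x=T(t)x+\int_0^tT_{-1}(t-s)DT_D(s)x\,\dd s;
\end{equation}
see \cite[Theorem~III.3.1, Corollary~III.3.2]{EN}. The extrapolation spaces of
$A$ and $A_D$ coincide, and $(A_D)_{-1}=A_{-1}+D$ \cite[Section~2.2]{W}.

Let $Y$ be a Banach space and $E\in\cL(Y,X_{-1})$. For $w\in C(\R_+,Y)$, put
\[
(\Phi w)(t):=\Phi_tw:=\int_0^tT_{-1}(t-s)Ew(s)\,\dd s .
\]
We call $E$ \emph{admissible} for $A$ if $\Phi w\in C(\R_+,X)$ for every such
$w$. By the closed graph theorem, $\Phi$ is then bounded from $C([0,t],Y)$ to
$C([0,t],X)$ for each $t>0$. It suffices to check admissibility on one interval
$[0,t_0]$, because
\begin{equation}\label{eq:concat}
\Phi_{s+t}w=T_{-1}(t)\Phi_sw+\Phi_t\big(w(s+\cdot)\big).
\end{equation}

\begin{definition}
An operator $D\in\cL(X,X_{-1})$ is \emph{compactly factorized} if $D=EH$, where
$E\in\cL(Y,X_{-1})$ is admissible and $H\in\cL(X,Y)$ is compact.
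\end{definition}

Every Desch-Schappacher perturbation of finite rank $q\geq1$ has this form with
$Y=\C^q$. To see this, write $D=EH$ with $H:X\to\C^q$ surjective, let $G$ be a
right inverse of $H$, and take $x_0\in X$ and $x_0^*\in X^*$ with $x_0^*(x_0)=1$.
For $Q(s)x:=x_0^*(x)Gw(s)$ we have $\Phi_tw=(V_DQ)(t)x_0$, so $E$ is admissible.

\subsection{Impulse responses}
Put $\Sigma(t)y:=\int_0^tT_{-1}(s)Ey\,\dd s$. Integration by parts gives, for
continuously differentiable $w$,
\begin{equation}\label{eq:parts}
\Phi_tw=\Sigma(t)w(0)+\int_0^t\Sigma(t-s)w'(s)\,\dd s .
\end{equation}

\begin{lemma}\label{lem:impulse}
Let $E\in\cL(\C^q,X_{-1})$ be admissible and let $H\in\cL(X,\C^q)$. There is a
unique $q\times q$ matrix measure $\mu$ such that $H\Phi w=\mu*w$ for all
continuous $w$. It has no atoms, and $\mu([0,t])=H\Sigma(t)$ for all $t\geq0$.
\end{lemma}
\begin{proof}
Fix $t>0$. By the Riesz representation theorem,
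$H\Phi_tw=\int_{[0,t]}\mu_t(\dd s)w(t-s)$ for a unique measure $\mu_t$ on
$[0,t]$. For continuously differentiable $w$, the right-hand side equals
\[
\mu_t([0,t])w(0)+\int_0^t\mu_t([0,t-s])w'(s)\,\dd s .
\]
Comparison with \eqref{eq:parts} gives $\mu_t([0,s])=H\Sigma(s)$ for $s=t$ and
for almost all $s\in[0,t]$, hence for all $s\in[0,t]$ by right continuity. Thus
the measures $\mu_t$ are consistent. They have no atoms, since $H\Sigma$ is
continuous and vanishes at $0$.
\end{proof}

We call $\mu$ the \emph{impulse response} of $(A,E,H)$. For a general admissible
$E\in\cL(Y,X_{-1})$, the \emph{scalar impulse responses} of $(A,E)$ are those of
the triples $(A,Ey,x^*)$ with $y\in Y$ and $x^*\in X^*$. The next lemma reduces
compact factors to this scalar case.

\begin{lemma}\label{lem:scalar}
Let $D=EH$ be compactly factorized, and put $\Lambda f:=H\Phi(Hf)$. For all
$t_1,\varepsilon>0$, there are finitely many scalar impulse responses $\mu_{ij}$
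of $(A,E)$ with the following property. For every $f$ in the unit ball of
$C([0,t_1],X)$, there are $\phi_j$ in the unit ball of $C[0,t_1]$ such that
\[
\|(\Lambda f)(t)-(\Lambda f)(s)\|\leq\varepsilon+
\sum_{i,j}\big|(\mu_{ij}*\phi_j)(t)-(\mu_{ij}*\phi_j)(s)\big|
\qquad\forall s,t\in[0,t_1].
\]
\end{lemma}
\begin{proof}
Let $N$ be the norm of $\Phi$ on $[0,t_1]$ and let $\delta>0$. The closure $K$ of
the image of the unit ball under $H$ is compact. Take a finite partition of unity
$(p_j)$ on $K$ subordinate to balls of radius $\delta$ with centers $y_j\in K$.
Put $\phi_j:=p_j(Hf(\cdot))$ and $w:=\sum_j\phi_jy_j$. Then
$\|w-Hf\|_\infty\leq\delta$ and $\|w\|_\infty\leq\|H\|$.

Since $H^*$ is compact, the image of the unit ball under $H^*$ has a finite
$\delta$-net $(x_i^*)$. Hence $\|Hx\|\leq\delta\|x\|+\sum_i|x_i^*(x)|$ for all
$x\in X$. We apply this to $x=\Phi_tw-\Phi_sw$ and let $\mu_{ij}$ be the impulse
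response of $(A,Ey_j,x_i^*)$. This gives the assertion with $4N\|H\|\delta$ in
place of $\varepsilon$.
\end{proof}

Compactly factorized operators need no smallness condition.

\begin{lemma}\label{lem:feedback}
Let $D=EH$ be compactly factorized.
\begin{enumerate}
\item $D$ is a Desch-Schappacher perturbation for an equivalent norm on $X$.
\item $E$ is admissible for $A_D$. Hence $-D$ is compactly factorized for $A_D$,
and $(A_D)_{-D}=A$.
\item If $Y=\C^q$, then the impulse responses $\mu$ of $(A,E,H)$ and $\nu$ of
$(A_D,E,H)$ satisfy
\begin{equation}\label{eq:nu}
(I-\mu)*(I+\nu)=(I+\nu)*(I-\mu)=I,\qquad \nu=\sum_{n=1}^\infty\mu^{*n}.
\end{equation}
The series converges in variation on bounded intervals.
\end{enumerate}
\end{lemma}
\begin{proof}
1.~Let $N>0$ be a bound for the norm of $\Phi$ on $[0,1]$. Impulse responses have
no atom at $0$. So Lemma~\ref{lem:scalar} with $s=0$ gives $t_0\in(0,1]$ such
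that $\Lambda$ has norm at most $1/(4N)$ on $C([0,t_0],X)$. Give $X$ the norm
$\max\{\|x\|,2N\|Hx\|\}$. Then $f\mapsto\Phi(Hf)$ has norm at most $1/2$ on
$C([0,t_0],X)$, and hence $\|V_D\|\leq1/2$.

2.~Let $\Phi^D$ be the map $\Phi$ formed with $T_D$ in place of $T$. For
continuous $w$ and a continuous $X$-valued function $x$, each of the equations
\begin{equation}\label{eq:loop}
x=\Phi(w+Hx),\qquad x=\Phi^Dw
\end{equation}
says that $x$ is a classical solution in $X_{-1}$ of $\dot x=(A_{-1}+D)x+Ew$ with
$x(0)=0$. So the two equations are equivalent. By the contraction estimate above,
the first has a solution in $C([0,t_0],X)$. Thus $E$ is admissible for $A_D$. The
remaining claims follow from $(A_D)_{-1}=A_{-1}+D$.

3.~Applying $H$ to \eqref{eq:loop} gives $\nu=\mu+\mu*\nu$. For each $t$, we have
$\int_{[0,t]}e^{-\lambda s}|\mu|(\dd s)<1$ for large $\lambda$. Hence the series
converges on $[0,t]$ and yields a two-sided inverse of $I-\mu$. This inverse must
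be $I+\nu$.
\end{proof}

Exponential stability and growth bounds do not depend on the choice of an
equivalent norm. From now on we therefore allow any compactly factorized $D$ in
\eqref{eq:plant}.

\subsection{Essential growth bound and stabilizability}
The essential growth bound is
$\oess(A):=\lim_{t\to\infty}t^{-1}\log\|T(t)\|_{\rm ess}$, where
$\|\cdot\|_{\rm ess}$ is the distance to the compact operators. For $t>0$, the
essential spectral radius of $T(t)$ is $e^{t\oess(A)}$.

Let $\omega>\oess(A)$. By \cite[Theorem~V.3.7]{EN} applied to $A-\omega$, the
spectrum of $A$ in $\operatorname{Re}\lambda\geq\omega$ is finite, and its
spectral projection $P_+$ has finite-dimensional range in $\dom(A)$. Moreover,
$P_-:=I-P_+$ satisfies
\begin{equation}\label{eq:split}
\|T(t)P_-\|\leq Me^{\omega't}\qquad\forall t\geq0
\end{equation}
for some $M\geq1$ and $\omega'<\omega$. Both projections extend to $X_{-1}$ and
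commute with $T_{-1}(t)$, and the extension of $P_+$ has the same range.

The system \eqref{eq:plant} is \emph{exponentially stable} if its solutions
satisfy $\|x(t)\|\leq Ce^{-\eta t}\|x^0\|$ with $C,\eta>0$ independent of $x^0$.
By \cite[Lemmas~2.4 and~3.2]{W}, the operator
\[
\Delta_D(\tau):=T_D(\tau)+\int_0^\tau(T_D)_{-1}(s)B\,\dd s\;F
\]
is bounded on $X$, and exponential stability holds if and only if its spectral
radius is less than one. The following criterion is essentially known; compare
\cite{RT,Log}. We include a proof because $B$ need not be admissible.

\begin{lemma}\label{lem:hautus}
The system \eqref{eq:plant} is stabilizable if and only if $\oess(A_D)<0$ and
\begin{equation}\label{eq:hautus}
\ran(\lambda-A_{-1}-D)+\ran B=X_{-1}
\qquad\text{whenever }\operatorname{Re}\lambda\geq0 .
\end{equation}
In that case, a stabilizing $F$ exists for every $\tau>0$ outside a set with no
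finite accumulation point.
\end{lemma}
\begin{proof}
Replacing $A$ by $A_D$, we may assume that $D=0$. Since $\Delta_0(\tau)-T(\tau)$
has finite rank, $\oess(A)<0$ is necessary. Assume this, take $P_\pm$ for
$\omega=0$, and put $A_+:=A|_{P_+X}$ and $B_+:=P_+B$. For
$\operatorname{Re}\lambda\geq0$, the operator $\lambda-A_{-1}$ maps $P_-X$ onto
$P_-X_{-1}$. By the Hautus test, \eqref{eq:hautus} is therefore equivalent to the
controllability of $(A_+,B_+)$.

If this pair is not controllable, there is a functional $\psi\neq0$ on $P_+X$
with $\psi A_+=\lambda\psi$, $\psi B_+=0$ and $\operatorname{Re}\lambda\geq0$.
Then $\psi P_+\Delta_0(\tau)=e^{\lambda\tau}\psi P_+$ for all $(F,\tau)$, which
excludes stability.

Suppose that the pair is controllable. Take $\tau$ such that no two points of
$\operatorname{spec}(A_+)\cup\{0\}$ differ by a nonzero integer multiple of
$2\pi i/\tau$. Then $(e^{\tau A_+},\int_0^\tau e^{sA_+}B_+\dd s)$ is controllable
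\cite{KHN}, so it has a stabilizing feedback $F_+$. For $F=F_+P_+$, the operator
$\Delta_0(\tau)$ is block triangular, and both diagonal blocks have spectral
radius less than one.
\end{proof}

If $D$ is matched, then the left-hand side of \eqref{eq:hautus} is the same as
for $D=0$. So a matched perturbation can destroy stabilizability only through the
essential growth bound.

\section{Robustness analysis of stabilizability}\label{sec:main}
Our principal result answers the question of the introduction.

\begin{theorem}\label{thm:main}
For a complex Banach space $X$, the following are equivalent.
\begin{enumerate}
\item[(a)] $X$ has no complemented subspace isomorphic to $C[0,1]$.
\item[(b)] $\oess(A_D)=\oess(A)$ for every generator $A$ on $X$ and every
compactly factorized $D$.
\item[(c)] $\oess(A_D)=\oess(A)$ for every generator $A$ on $X$ and every
Desch-Schappacher perturbation $D$ of finite rank.
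\item[(d)] For every generator $A$ on $X$, every $m$ and every
$B\in\cL(\C^m,X_{-1})$, if \eqref{eq:plant} is stabilizable with $D=0$, then it
is stabilizable with every matched Desch-Schappacher perturbation $D$.
\end{enumerate}
\end{theorem}

Condition (a) holds for all spaces not containing $c_0$, such as reflexive spaces
and $L^1$. It also holds for $c_0$ itself, whose dual is separable, and for all
dual spaces, in which $c_0$ is never complemented. It fails for $C(K)$ whenever
$K$ is an uncountable compact metric space, by Milutin's theorem
\cite[Section~4.4]{AK}.

The other two results hold on every complex Banach space.

\begin{theorem}\label{thm:formula}
Let $D=EH$, where $E\in\cL(\C^q,X_{-1})$ is admissible and $H\in\cL(X,\C^q)$. Let
$\mu$ be the impulse response of $(A,E,H)$, and put
$\nu:=\sum_{n\geq1}\mu^{*n}$. Then
\[
\beta(\nu)\leq\oess(A_D)\leq\max\{\oess(A),\beta(\nu)\}.
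\]
\end{theorem}

The absolutely continuous measures form an ideal under convolution. Hence the
singular $q\times q$ matrix measures form an algebra $\mathcal A_{\rm loc}$ with
the product $(\mu_1*\mu_2)_{\rm s}$. Its finite elements form a unital Banach
algebra $\mathcal A$, the algebra of finite matrix measures modulo $L^1$.

\begin{theorem}\label{thm:radius}
Suppose that \eqref{eq:plant} is stabilizable with $D=0$. Let $D_0=EH$, with $E$,
$H$ and $\mu$ as in Theorem~\ref{thm:formula}. Then $\mu_{\rm s}\in\mathcal A$.
For $c\in\C$, the system with $D=cD_0$ is stabilizable if and only if
\eqref{eq:hautus} holds and $I-c\mu_{\rm s}$ is invertible in $\mathcal A$. The
latter condition means that the measure $\sum_{n\geq1}c^n(\mu^{*n})_{\rm s}$ is
finite.

If $D_0$ is matched, then \eqref{eq:hautus} holds for all $c$, and the largest
open disc around $0$ of gains $c$ giving a stabilizable system has radius
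\[
\frac1\rho\in(0,\infty],\qquad\text{where}\quad
\rho:=\lim_{n\to\infty}\big\|(\mu^{*n})_{\rm s}\big\|^{1/n}.
\]
\end{theorem}

The proofs rest on three lemmas. The first bounds $\oess$ from below.

\begin{lemma}\label{lem:lower}
Let $E\in\cL(\C^q,X_{-1})$ be admissible and let $H\in\cL(X,\C^q)$. The impulse
response $\mu$ of $(A,E,H)$ satisfies $\beta(\mu)\leq\oess(A)$.
\end{lemma}
\begin{proof}
Let $\omega>\oess(A)$ and take $P_\pm$ as in \eqref{eq:split}. Then
$\mu=\mu^++\mu^-$, where $\mu^\pm$ is the impulse response of $(A,E,HP_\pm)$. The
measure $\mu^+$ has the continuous density $HT(t)P_+E$, so
$\mu_{\rm s}=(\mu^-)_{\rm s}$.

If $w$ is continuous and supported in $(0,1)$, then \eqref{eq:concat} gives
$(\mu^-*w)(n+1)=HT(n)P_-\Phi_1w$ for all integers $n\geq0$. Since $\mu^-$ has no
atoms, it follows that $|\mu^-|([n,n+1])\leq Ce^{\omega'n}$ with $C$ independent
of $n$. Hence $\beta(\mu)\leq\omega$.
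\end{proof}

The second lemma bounds $\oess$ from above. As in \cite{Voigt,Thieme,DLM}, the
idea is to discard a compact remainder and to estimate the other terms directly.

\begin{lemma}\label{lem:upper}
Let $D=EH$ be compactly factorized.
\begin{enumerate}
\item If $Y=\C^q$, then $\oess(A_D)\leq\max\{\oess(A),\beta(\nu)\}$, with $\nu$
as in \eqref{eq:nu}.
\item If all scalar impulse responses of $(A,E)$ are absolutely continuous, then
$\oess(A_D)\leq\oess(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega>\oess(A)$ and take $P_\pm$ as in \eqref{eq:split}. For $t>0$, give
$C([0,t],Y)$ the norm $\|w\|_\omega:=\sup_{s\leq t}e^{-\omega s}\|w(s)\|$. Put
$t_k:=\min\{k,t\}$. By \eqref{eq:concat},
\[
P_-\Phi_tw=\sum_{0\leq k<t}T(t-t_{k+1})P_-\,
\Phi_{t_{k+1}-t_k}\big(w(t_k+\cdot)\big).
\]
Let $N$ be the norm of $\Phi$ on $[0,1]$ for the unweighted norms. The $k$-th
term has norm at most
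$MNe^{|\omega|}e^{\omega t}e^{-(\omega-\omega')(t-t_{k+1})}\|w\|_\omega$. Define
$\Psi,\Psi_D:X\to C([0,t],Y)$ by $\Psi x:=HT(\cdot)x$ and
$\Psi_Dx:=HT_D(\cdot)x$. With $C$ independent of $t$, we obtain
\begin{equation}\label{eq:weighted}
\|P_-\Phi_tw\|\leq Ce^{\omega t}\|w\|_\omega,\qquad
\|\Psi P_-x\|_\omega\leq C\|x\|.
\end{equation}
Formula \eqref{eq:vcf} yields
\begin{equation}\label{eq:renewal}
T_D(t)=T(t)+\Phi_t\Psi_D,\qquad \Psi_D=\Psi+H\Phi\Psi_D .
\end{equation}
We also note that convolution with an integrable function maps the unit ball of
$C[0,t]$ to an equicontinuous set, because translation is continuous in $L^1$.

1.~Take $\omega>\beta(\nu)$ as well. By \eqref{eq:nu} and \eqref{eq:renewal}, we
have $\Psi_Dx=(I+\nu)*\Psi x$. Convolution with $\nu_{\rm a}$ is compact on
$C([0,t],\C^q)$ by the Arzel\`a-Ascoli theorem. Convolution with $\nu_{\rm s}$
preserves continuity, since $\nu_{\rm s}$ has no atoms. Its norm for
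$\|\cdot\|_\omega$ is at most
$\int_{\R_+}e^{-\omega s}|\nu_{\rm s}|(\dd s)<\infty$. As $P_+$ has finite rank,
$T_D(t)$ differs by a compact operator from
\begin{equation}\label{eq:principal}
x\mapsto T(t)P_-x+P_-\Phi_t\big((I+\nu_{\rm s})*\Psi P_-x\big).
\end{equation}
By \eqref{eq:split} and \eqref{eq:weighted}, this operator has norm
$O(e^{\omega t})$. Hence $\oess(A_D)\leq\omega$.

2.~By Lemma~\ref{lem:scalar}, $\Lambda$ maps the unit ball of $C([0,t],X)$ to an
equicontinuous set. The functions in this set take values in one compact subset
of $Y$, since $H$ is compact. So $\Lambda$ is compact. By \eqref{eq:renewal},
$(\Psi_D-\Psi)x=\Lambda(T_D(\cdot)x)$, and therefore $\Psi_D-\Psi$ is compact.
Thus $T_D(t)$ differs by a compact operator from \eqref{eq:principal} with
$\nu_{\rm s}$ replaced by $0$, and we conclude as before.
\end{proof}

The third lemma brings in the geometry of $X$. It is modeled on Rosenthal's
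theorem that an operator on $C[0,1]$ whose adjoint has nonseparable range fixes a
copy of $C[0,1]$ \cite{Ros}, and on Pe{\l}czy\'nski's complementation theorem
\cite{Pel}. The translation structure allows a short direct proof.

\begin{lemma}\label{lem:geometry}
Let $E\in\cL(\C,X_{-1})$ be admissible and let $x^*\in X^*$. If the impulse
response $\mu$ of $(A,E,x^*)$ is not absolutely continuous, then $X$ has a
complemented subspace isomorphic to $C[0,1]$.
\end{lemma}
\begin{proof}
\emph{Step 1: translates of $\mu$.}
Put $\sigma:=|\mu_{\rm s}|$ and $\varepsilon:=1/6$. After rescaling $x^*$, there
is an interval $\Omega=(0,b)$ with $\sigma(\Omega)=1$. For a measure $\kappa$ on
$\R_+$ and $t\geq0$, let $\kappa^t$ be the measure on $\Omega$ given by
$\kappa^t(O):=\kappa(O+t)$. For $g\in C_0(\Omega)$, extended by zero, put
$Lg:=\Phi_b\big(g(b-\cdot)\big)$. Then $L:C_0(\Omega)\to X$ is bounded, and
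\eqref{eq:concat} gives
\begin{equation}\label{eq:hankel}
x^*\big(T(t)Lg\big)=\int_\Omega g\,\dd\mu^t\qquad\forall t\geq0 .
\end{equation}

We need two facts about the measures $\sigma^t$. First, let $O\subset\Omega$ be
open. Then $t\mapsto\sigma^t(O)$ is lower semicontinuous, and
$t\mapsto\sigma^t(\Omega)$ is continuous because $\sigma$ has no atoms. So
$t\mapsto\sigma^t(\Omega\setminus O)$ is upper semicontinuous.

Second, for each $t$ the measures $\sigma^t$ and $\sigma^{t'}$ are mutually
singular for almost all $t'\geq0$. Indeed, let $S$ be a Borel set of Lebesgue
measure zero that carries $\sigma$. Then $\Omega\cap(S-t')$ carries
$\sigma^{t'}$, while $\int_0^\infty\sigma^t(\Omega\cap(S-t'))\,\dd t'=0$ by
Fubini's theorem.

\emph{Step 2: removing the absolutely continuous part.}
Let $v_0$ be the complex conjugate of $\dd\mu_{\rm s}/\dd\sigma$ on
$\Omega\cap S$, and zero elsewhere. Then $\int v_0\,\dd\mu=1$ and
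$\int|v_0|\,\dd|\mu_{\rm a}|=0$. Choose a continuous $v$ with compact support in
$\Omega$ such that $|v|\leq1$ and $\int_\Omega|v-v_0|\,\dd|\mu|<\varepsilon$.
Choose also an open set $O_\emptyset$ with closure in $\Omega$ and
$\sigma(\Omega\setminus O_\emptyset)<\varepsilon$. There is an interval
$J_\emptyset=[0,\delta]$ with $\delta>0$ such that
$\sigma^t(\Omega\setminus O_\emptyset)<\varepsilon$ and
\begin{equation}\label{eq:v}
\Big|\int_\Omega v\,\dd\mu^t-1\Big|<\varepsilon,\qquad
\int_\Omega|v|\,\dd|\mu_{\rm a}|^t<\varepsilon
\end{equation}
for all $t\in J_\emptyset$.

\emph{Step 3: a Cantor scheme.}
For each finite word $a$ in the letters $0,1$, we construct a nondegenerate
compact interval $J_a$ and an open set $O_a$ such that
\begin{itemize}
\item $\sigma^t(\Omega\setminus O_a)<\varepsilon$ for all $t\in J_a$;
\item $J_{a0}$ and $J_{a1}$ lie in $J_a$ and have at most half its length;
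\item $\overline{O_{a0}}$ and $\overline{O_{a1}}$ are disjoint subsets of $O_a$.
\end{itemize}
Given $J_a$ and $O_a$, pick interior points $s_0,s_1$ of $J_a$ for which
$\sigma^{s_0}$ and $\sigma^{s_1}$ are mutually singular. By inner regularity,
there are disjoint compact sets $K_0,K_1\subset O_a$ with
$\sigma^{s_i}(\Omega\setminus K_i)<\varepsilon$. Let $O_{a0},O_{a1}$ be open
neighborhoods of $K_0,K_1$ with disjoint closures in $O_a$. By upper
semicontinuity, a sufficiently short interval around $s_i$ serves as $J_{ai}$.

Let $\Gamma:=\{0,1\}^{\mathbb N}$, and write $\alpha|n$ for the first $n$ letters
of $\alpha\in\Gamma$. Let $t(\alpha)$ be the unique point of
$\bigcap_nJ_{\alpha|n}$. It depends continuously on $\alpha$. The sets
$Z_\alpha:=\bigcap_nO_{\alpha|n}$ are pairwise disjoint, and
\begin{equation}\label{eq:Z}
\sigma^{t(\alpha)}(\Omega\setminus Z_\alpha)\leq\varepsilon .
\end{equation}
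They are nonempty, since \eqref{eq:v} gives
$\sigma^{t(\alpha)}(\Omega)>1-2\varepsilon$. Their union
$Z=\bigcap_n\bigcup_{|a|=n}\overline{O_a}$ is compact. The map $\pi:Z\to\Gamma$
that equals $\alpha$ on $Z_\alpha$ is continuous, because the preimage of the
cylinder of $a$ is $Z\cap O_a$.

\emph{Step 4: the projection.}
For $f\in C(\Gamma)$, extend $f\circ\pi$ to $\tilde f\in C[0,b]$, affinely on the
gaps of $Z$ and by constants on the two end intervals. The map $f\mapsto\tilde f$
is a linear contraction. Define bounded operators $W:C(\Gamma)\to X$ and
$R:X\to C(\Gamma)$ by
\[
Wf:=L(v\tilde f),\qquad (Rx)(\alpha):=x^*\big(T(t(\alpha))x\big).
\]
With $t=t(\alpha)$, formula \eqref{eq:hankel} gives
\[
(RWf)(\alpha)-f(\alpha)=f(\alpha)\Big(\int_\Omega v\,\dd\mu^t-1\Big)
+\int_\Omega v\,\big(\tilde f-f(\alpha)\big)\,\dd\mu^t .
\]
The last integrand vanishes on $Z_\alpha$. So \eqref{eq:v} and \eqref{eq:Z} yield
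$\|RW-I\|\leq\varepsilon+2\varepsilon+2\varepsilon<1$. Hence $W$ is an isomorphic
embedding, and $W(RW)^{-1}R$ is a projection onto its range. Finally, $C(\Gamma)$
is isomorphic to $C[0,1]$ by Milutin's theorem.
\end{proof}

The theorems now follow, with the principal one last.

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
By Lemma~\ref{lem:feedback}, $\nu$ is the impulse response of $(A_D,E,H)$. The
first inequality is Lemma~\ref{lem:lower} applied to $A_D$. The second is part~1
of Lemma~\ref{lem:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Lemmas~\ref{lem:hautus} and~\ref{lem:lower} give $\beta(\mu)\leq\oess(A)<0$, so
$\mu_{\rm s}\in\mathcal A$. Let $D=E(cH)$ and $\nu=\sum_{n\geq1}c^n\mu^{*n}$. By
Theorem~\ref{thm:formula}, $\oess(A_D)<0$ if and only if $\beta(\nu)<0$. By
\eqref{eq:nu}, $I+\nu_{\rm s}$ is the inverse of $I-c\mu_{\rm s}$ in
$\mathcal A_{\rm loc}$. Thus $I-c\mu_{\rm s}$ is invertible in $\mathcal A$ if
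and only if $\nu_{\rm s}$ is finite. This is the case when $\beta(\nu)<0$.

Conversely, suppose that $\nu_{\rm s}$ is finite. Multiplication by
$e_\eta(t):=e^{\eta t}$ is an automorphism of $\mathcal A_{\rm loc}$. Since
$\beta(\mu)<0$, we have $e_\eta\mu_{\rm s}\to\mu_{\rm s}$ in $\mathcal A$ as
$\eta\downarrow0$. So $I-ce_\eta\mu_{\rm s}$ is invertible in $\mathcal A$ for
some $\eta>0$. Its inverse must be $I+e_\eta\nu_{\rm s}$, whence
$\beta(\nu)\leq-\eta$.

Lemma~\ref{lem:hautus} now gives the criterion. For matched $D_0$, condition
\eqref{eq:hautus} is inherited from the nominal system. Stabilizability then
fails exactly when $c\neq0$ and $1/c$ lies in the spectrum of $\mu_{\rm s}$ in
$\mathcal A$. The $n$-th power of $\mu_{\rm s}$ in $\mathcal A$ is
$(\mu^{*n})_{\rm s}$, so $\rho$ is its spectral radius.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a), and let $D=EH$ be compactly factorized. By Lemma~\ref{lem:geometry},
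all scalar impulse responses of $(A,E)$ are absolutely continuous. So
$\oess(A_D)\leq\oess(A)$ by Lemma~\ref{lem:upper}. By Lemma~\ref{lem:feedback},
the same argument applies to $A_D$ and $-D$. This proves (b).

Condition (c) is a special case of (b). It implies (d) by Lemma~\ref{lem:hautus},
because a matched perturbation has finite rank and does not affect
\eqref{eq:hautus}.

Suppose that (a) fails. Since $C[0,1]$ is isomorphic to its closed hyperplanes
\cite[Section~4.4]{AK}, we may write $X=X_0\oplus X_0'$ up to isomorphism, where
$X_0=\{f\in C[0,1]:f(1)=0\}$. In Section~\ref{sec:cantor}, without using the
present theorem, we construct a nilpotent semigroup on $X_0$, an admissible
element $d$ and a functional $H$ with two properties. The norm of $\Phi$ on
$[0,t]$ tends to $0$ as $t\downarrow0$, and the impulse response is a probability
measure all of whose convolution powers are singular.

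Extend the generator by $-I$ on $X_0'$, extend $H$ by zero, and put $Bu:=du$ and
$D:=BH$. The nominal system is exponentially stable with $F=0$. The operator $D$
is matched, and by the first property it is a Desch-Schappacher perturbation for
every equivalent norm on $X$. By the second property and
Theorem~\ref{thm:radius} with $c=1$, the perturbed system is not stabilizable. So
(d) fails.
\end{proof}

\begin{remark}
Statement (b) cannot be obtained by showing that $T_D(t)-T(t)$ is compact. Let
$X=\ell^1\oplus L^1(0,1)$, which satisfies (a). Let $T(t)$ act as
$\operatorname{diag}(e^{int})$ on the first summand and as the right shift on the
second. Let $E$ be the boundary input of the shift, and put
$H(x,f):=\sum_nx_n$. For $0<t\leq1$, the operator $T_D(t)-T(t)$ maps the $n$-th
unit vector of $\ell^1$ to $e^{in(t-\cdot)}\mathbf 1_{(0,t)}$. These functions
have no convergent subsequence in $L^1(0,1)$.
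\end{remark}

\begin{remark}
The obstruction is not limited to static linear controllers. Let
$\omega<\oess(A_D)$, and fix any locally finite set of sampling instants. Then
there is $x^0$ such that \emph{every} input which is constant between these
instants gives $\limsup_{t\to\infty}e^{-\omega t}\|x(t)\|=\infty$.

Indeed, the states reachable from $0$ at time $n$ form a finite-dimensional space
$R_n$. If there were no such $x^0$, the uniform boundedness principle would give
$\operatorname{dist}(T_D(n)x,R_n)\leq Ce^{\omega n}\|x\|$ for all $x$ and $n$.
The measure of noncompactness of $T_D(1)^n$ would then be $O(e^{\omega n})$. Its
$n$-th root tends to the essential spectral radius of $T_D(1)$ \cite{Nuss}, and
this contradicts $\omega<\oess(A_D)$.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Transport equation with a singular source}\label{sec:cantor}
Let $\sigma$ be a finite positive measure on $[0,1]$ without atoms, and put
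$\hat\sigma(\lambda):=\int e^{-\lambda s}\sigma(\dd s)$. We examine the equation
\begin{equation}\label{eq:transport}
\frac{\partial z}{\partial t}=\frac{\partial z}{\partial\xi}
+\big(c\,z(0,t)+u(t)\big)\,\sigma\quad\text{on }[0,1],\qquad z(1,t)=0 .
\end{equation}
The state space is $X_0=\{f\in C[0,1]:f(1)=0\}$, with functions extended by zero
to the right. The semigroup $(T(t)f)(\xi)=f(\xi+t)$ is nilpotent, so
$\oess(A)=-\infty$. As in \cite{BJVW}, we regard $\sigma$ as an element of the
extrapolation space, namely $d:=-A_{-1}g$ with $g(\xi):=\sigma([\xi,1])$. Put
$Bu:=Eu:=du$, $Hf:=f(0)$ and $D:=cBH$.

We have $\Sigma(t)=g-T(t)g$, which is the function
$\xi\mapsto\sigma([\xi,\xi+t])$. For continuously differentiable $w$, formula
\eqref{eq:parts} shows that $\Phi w$ is continuous in $X_0$ and that
\[
(\Phi_tw)(\xi)=\int_{[\xi,\xi+t]}w(t+\xi-s)\,\sigma(\dd s),\qquad
\|\Phi_tw\|\leq\sup_\xi\sigma([\xi,\xi+t])\,\sup_{s\leq t}|w(s)| .
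\]
By density, $E$ is admissible, and the norm of $\Phi$ on $[0,t]$ tends to $0$ as
$t\downarrow0$. Hence $D$ is a matched Desch-Schappacher perturbation of rank at
most one for every $c\in\C$. The impulse response of $(A,E,H)$ is $\sigma$, and
$H(\lambda-A_{-1})^{-1}d=\hat\sigma(\lambda)$. Every zero $\lambda$ of
$1-c\hat\sigma$ is an eigenvalue of $A_D$, with eigenvector
$(\lambda-A_{-1})^{-1}d$.

Let $\gamma$ be the Cantor measure, so that
$\hat\gamma(\lambda)=\prod_{j\geq1}\frac12(1+e^{-2\lambda3^{-j}})$. Locally
uniformly in $\lambda$, as $k\to\infty$,
\begin{equation}\label{eq:cantor}
\hat\gamma(\lambda+3^k\pi i)
=\hat\gamma(3^{-k}\lambda+\pi i)\prod_{j=1}^k\frac{1+e^{-2\lambda3^{-j}}}2
\longrightarrow\theta\,\hat\gamma(\lambda),
\end{equation}
where $\theta:=\hat\gamma(\pi i)$ and $|\theta|=\prod_{j\geq1}\cos(3^{-j}\pi)>0$.
By the Riemann-Lebesgue lemma, no power $\gamma^{*n}$ is absolutely continuous.
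A convergent infinite convolution of discrete probability measures is either
absolutely continuous or singular \cite{JW}. So every $\gamma^{*n}$ is singular.
The choice $\sigma=\gamma$ gives the system used in the proof of
Theorem~\ref{thm:main}.

For $\sigma=\gamma$, the jump of the essential growth bound can also be seen
without our theorems. Take $c=1/(\theta\hat\gamma(1))$. By \eqref{eq:cantor} and
Hurwitz's theorem, $A_D$ has eigenvalues $1+3^k\pi i+o(1)$ as $k\to\infty$. Thus
a rank-one Desch-Schappacher perturbation moves $\oess$ from $-\infty$ to at
least $1$.

Now let $\sigma=\gamma+a\,\dd\xi$ with $a\geq0$, and let $c>0$. Then
$(\sigma^{*n})_{\rm s}=\gamma^{*n}$. By Theorem~\ref{thm:formula}, $\oess(A_D)$
is the unique real solution $\omega$ of $c\hat\gamma(\omega)=1$. By
Theorem~\ref{thm:radius}, the system is stabilizable if and only if $c<1$. For
$1/(1+a)\leq c<1$, the uncontrolled plant has a nonnegative eigenvalue, and a
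redesigned sampled-data controller stabilizes it. For $c\geq1$, no pair
$(F,\tau)$ does so, although the continuous-time feedback $u=-cz(0,t)$ brings
every state to zero at time $1$.

\subsection{A source whose transfer function vanishes at infinity}
In \eqref{eq:transport}, let $\sigma$ be the Riesz product
\[
\sigma=\prod_{k\geq1}\big(1+a_k\cos(2\pi4^k\xi)\big)\,\dd\xi,\qquad
a_k:=\frac1{\log(k+2)} .
\]
This is a probability measure without atoms, and its Fourier coefficients tend to
zero. The image of $\sigma^{*n}$ in $\R/\mathbb Z$ is the Riesz product with
coefficients $2(a_k/2)^n$. These are not square summable, so the image is
singular \cite[Section~V.7]{Zyg}, and hence so is $\sigma^{*n}$. By
Theorem~\ref{thm:radius}, the system is not stabilizable for any $c\geq1$.

On the other hand, $\hat\sigma(\lambda)\to0$ as $|\lambda|\to\infty$ in every
half-plane $\operatorname{Re}\lambda\geq\omega$. For
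$\operatorname{Re}\lambda\to\infty$, this holds because $\sigma(\{0\})=0$. In a
vertical strip, write $\lambda=\lambda_0+2\pi in$ with $n\in\mathbb Z$ and
$\lambda_0$ in a compact set. The functions $e^{-\lambda_0\xi}$ form a compact
subset of $L^1(\sigma)$, and the claim follows by approximating them with
trigonometric polynomials.

The transfer function $\hat\sigma/(1-c\hat\sigma)$ from $u$ to $z(0,\cdot)$
therefore has finitely many poles in every right half-plane and vanishes at
infinity there. The Hautus condition \eqref{eq:hautus} holds as well. These
properties do not imply stabilizability. The gap is an instance of the
Wiener-Pitt phenomenon \cite{WP}: the transform of a singular measure does not
show its whole spectrum.

\section{Conclusion}
For systems with finitely many inputs, sampled-data control can compensate for
all matched Desch-Schappacher perturbations of all stabilizable plants on $X$
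exactly when $X$ has no complemented copy of $C[0,1]$. On the remaining spaces,
the only obstruction comes from the singular part of the impulse response, and
the exact margin is the reciprocal of its spectral radius modulo $L^1$. Our
formulas for the essential growth bound and for the margin require finite rank.
We have not obtained their analogues for compactly factorized perturbations of
infinite rank.

\begin{thebibliography}{99}
\bibitem{W} M.~Wakaiki, Stability of infinite-dimensional sampled-data systems
with unbounded control operators and perturbations, arXiv:2105.02441.

\bibitem{WY} M.~Wakaiki, Y.~Yamamoto, Stability analysis of perturbed
infinite-dimensional sampled-data systems, Systems Control Lett. 138 (2020)
104652.

\bibitem{Gibson} J.~S. Gibson, A note on stabilization of infinite dimensional
linear oscillators by compact linear feedback, SIAM J. Control Optim. 18 (1980)
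311--316.

\bibitem{Tri89} R.~Triggiani, Lack of uniform stabilization for noncontractive
semigroups under compact perturbation, Proc. Amer. Math. Soc. 105 (1989)
375--383.

\bibitem{DS85} W.~Desch, W.~Schappacher, Spectral properties of
finite-dimensional perturbed linear semigroups, J. Differential Equations 59
(1985) 80--102.

\bibitem{Tri90} R.~Triggiani, Finite rank, relatively bounded perturbations of
semi-groups generators. Part III: A sharp result on the lack of uniform
stabilization, Differential Integral Equations 3 (1990) 503--522.

\bibitem{Voigt} J.~Voigt, A perturbation theorem for the essential spectral
radius of strongly continuous semigroups, Monatsh. Math. 90 (1980) 153--161.

\bibitem{SG} S.~L.~R.~R. Singh, R.~Guglielmi, Quasi-compactness and uniform
stabilization on general Banach spaces under $\theta$-subordinate perturbations
of semigroup generators, arXiv:2609.05831.

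\bibitem{PS} P.~Preu{\ss}ler, F.~L. Schwenninger, Implications of structured
continuous maximal regularity, arXiv:2605.12121.

\bibitem{DLM} A.~Ducrot, Z.~Liu, P.~Magal, Essential growth rate for bounded
linear perturbation of non-densely defined Cauchy problems, J. Math. Anal. Appl.
341 (2008) 501--518.

\bibitem{Thieme} H.~R. Thieme, Quasi-compact semigroups via bounded perturbation,
in: Advances in Mathematical Population Dynamics: Molecules, Cells and Man, World
Scientific, 1997, pp. 691--711.

\bibitem{DGT} O.~Diekmann, M.~Gyllenberg, H.~R. Thieme, Perturbing semigroups by
solving Stieltjes renewal equations, Differential Integral Equations 6 (1993)
155--181.

\bibitem{EN} K.-J. Engel, R.~Nagel, One-Parameter Semigroups for Linear Evolution
Equations, Springer, 2000.

\bibitem{RT} R.~Rebarber, S.~Townley, Generalized sampled data feedback control
of distributed parameter systems, Systems Control Lett. 34 (1998) 229--240.

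\bibitem{Log} H.~Logemann, Stabilization of well-posed infinite-dimensional
systems by dynamic sampled-data feedback, SIAM J. Control Optim. 51 (2013)
1203--1231.

\bibitem{KHN} R.~E. Kalman, Y.~C. Ho, K.~S. Narendra, Controllability of linear
dynamical systems, Contrib. Differential Equations 1 (1963) 189--213.

\bibitem{AK} F.~Albiac, N.~J. Kalton, Topics in Banach Space Theory, Springer,
2006.

\bibitem{Ros} H.~P. Rosenthal, On factors of $C([0,1])$ with non-separable dual,
Israel J. Math. 13 (1972) 361--378.

\bibitem{Pel} A.~Pe{\l}czy\'nski, On $C(S)$-subspaces of separable Banach spaces,
Studia Math. 31 (1968) 513--522.

\bibitem{Nuss} R.~D. Nussbaum, The radius of the essential spectrum, Duke Math.
J. 37 (1970) 473--478.

\bibitem{BJVW} A.~B\'atkai, B.~Jacob, J.~Voigt, J.~Wintermayr, Perturbations of
positive semigroups on AM-spaces, Semigroup Forum 96 (2018) 333--347.

\bibitem{JW} B.~Jessen, A.~Wintner, Distribution functions and the Riemann zeta
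function, Trans. Amer. Math. Soc. 38 (1935) 48--88.

\bibitem{Zyg} A.~Zygmund, Trigonometric Series, Vol.~I, 2nd ed., Cambridge Univ.
Press, 1959.

\bibitem{WP} N.~Wiener, H.~R. Pitt, On absolutely convergent Fourier-Stieltjes
transforms, Duke Math. J. 4 (1938) 420--436.
\end{thebibliography}
\end{document}
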